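# The Limiting Accuracy of Deterministic Questionnaires Is Uncomputable for Two Types of Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A health inspector hands every traveller the same list of travel histories, and each traveller ticks the entry that suits him best. What fraction of the legs of a long journey can such a questionnaire recover when the inspector does not know the traveller's type? We study this question for deterministic questionnaires, uniformly distributed histories and additive utilities. For one type we give an exact formula. For two types we prove that no algorithm, given the finite alphabet, the two utility tables and a precision, approximates the optimal limiting fraction. It is also undecidable whether ignorance of the type costs the inspector anything. With money the threshold moves by one type. Consider a seller who posts prices for deterministic bundles of many independently valued products, each available in finitely many versions, to an additive buyer. Her optimal limiting revenue per product is the value of a linear program for two buyer types, and is uncomputable for three. The negative results use the undecidability theorem of Bowen, Chapman and Vidick for tailored nonlocal games.

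## 1 Introduction

An inspector who screens travellers during an epidemic has to rely on what they say about where they have been. Their answers are strategic, and different travellers have different reasons to distort them. The inspector cannot verify the truth or pay for it, but she can decide which answers appear on the form. How much can she learn with the best form? How much does she lose by not knowing who is in front of her?

Vora and Kulkarni [1] posed this problem as a Stackelberg game in which the inspector commits to one list of histories for all types of traveller. They count the histories recovered without any error and bound the growth rate of this count. Such histories are in general an exponentially small share of all histories [2], and the weights of the types drop out of the growth rate. We keep their game but score the inspector by the expected fraction of legs that she recovers. Under this score every traveller and every type matters.

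Throughout, questionnaires are deterministic, legs are independent and uniform, and utilities are additive over legs. We find a sharp threshold in the number of types. With one type, the limiting accuracy is determined by the largest set of locations that contains no cycle of weakly profitable lies (Theorem 3.1). With two types it is uncomputable when the alphabet, the utilities and the precision are inputs (Theorem 3.6). Consequently, no computable family of upper bounds converges to it, and no computable history length suffices to approach it. For a many-product seller who posts deterministic bundle prices, the corresponding threshold lies between two and three types (Theorems 3.8 and 3.9).

The main step is a rigidity statement. We design two senders whose incentives can be met together only if the alternatives on the list copy symbols from some legs to others. The copies must preserve inner products, and from them we extract a finite-dimensional strategy for a prescribed nonlocal game.

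Linking many decisions by quotas is due to Jackson and Sonnenschein [4]. The cycle condition comes from Rochet [5], and it appears in the study of quota mechanisms [6] and of recovery from a single strategic sender [2, 3]. Theorem 3.1 builds on these ideas. Armstrong [7] studied pricing as the number of products grows, and optimal deterministic pricing of finitely many products is #P-hard [8]. Our source of undecidability is the strengthening [9] of MIP\* = RE [10]. Earlier undecidability results for communication networks use functional dependencies [11] or orthogonal subspaces derived from nonlocal games [12], and both themes appear below. Here, however, there is a single sender, no noise and no rate constraint. We also use dependent random choice [13] and Marton's coupling [14]. The telescoping in Theorem 3.8 is in the spirit of [15].

## 2 Problem formulation

### 2.1 Notation

We write $[\,\cdot\,]$ for the indicator of a statement. Entropy $H$ and mutual information $I(\cdot\,;\cdot)$ are in bits. For a vector $b$ and an index set $J$, the restriction of $b$ to $J$ is $b_J$. The Frobenius norm is $\|\cdot\|_F$. A signed permutation matrix has one nonzero entry, equal to $\pm1$, in each row and column.

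### 2.2 Model

An *instance* consists of a finite set $\mathcal X$ of locations, a finite set $\Lambda$ of types, a rational prior $\mathbb P_\Lambda$ with full support, and rational utilities $U_\lambda:\mathcal X\times\mathcal X\to\mathbb Q$.

The traveller, or sender, knows his type $\lambda$ and his history $Z$. The history is uniform on $\mathcal X^n$ and independent of $\lambda$. If the inspector, or receiver, recovers $y\in\mathcal X^n$, the sender obtains $\sum_iU_\lambda(y_i,Z_i)$.

### 2.3 Game formulation

As in [1], the receiver commits to a decoding map on $\mathcal X^n$ and the sender then chooses a report. Only the image of the map matters. A *questionnaire* is therefore a nonempty set $\mathcal I\subseteq\mathcal X^n$, and the best responses of the sender are
$$\mathscr B(\mathcal I,z,\lambda)=\arg\max_{y\in \mathcal I}\sum_iU_\lambda(y_i,z_i).$$

**Definition 2.1 (Stackelberg accuracy).** With ties resolved against the receiver, as in [1], the optimal accuracy is
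$$V_n=\max_{\mathcal I}\sum_{\lambda}\mathbb P_\Lambda(\lambda)\;\mathbb E\min_{y\in\mathscr B(\mathcal I,Z,\lambda)}\frac1n\sum_i[y_i=Z_i].$$
The *limiting accuracy* is $V=\lim_nV_n$.

Taking products of questionnaires shows that $nV_n$ is superadditive. Hence the limit exists and equals $\sup_nV_n$. Each $V_n$ is computable by exhaustive search.

*Example 2.1.* Let $\mathcal X=\{0,1\}$ and $U_1(\hat z,z)=2[\hat z=0]+[\hat z=z]$. For $n=1$ the accuracy against this type is $1/2$. If the list consists of all sequences with $\lfloor n/2\rfloor$ zeros, the first term of the utility is constant and the accuracy tends to 1.

Now add an equally likely type with $U_2(\hat z,z)=[\hat z\ne z]$. Against him alone the best accuracy is $1/2$, so a receiver who knew the type would achieve $3/4$. On a common list, however, type 2 can choose what type 1 would choose for the complementary history. The two accuracies then sum to at most 1, and $V=1/2$. □

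### 2.4 Some definitions

**Definition 2.2 (Acyclic set).** A set $S\subseteq\mathcal X$ is *acyclic* for $U$ if
$$\sum_{r=1}^kU(a_{r+1},a_r)<\sum_{r=1}^kU(a_r,a_r)$$
for all $k\ge2$ and all distinct $a_1,\dots,a_k\in S$, where $a_{k+1}=a_1$. Let $\beta(U)$ be the largest size of such a set, and put
$$V^\circ=\sum_\lambda\mathbb P_\Lambda(\lambda)\,\beta(U_\lambda)/|\mathcal X|.$$

**Definition 2.3 (Nonlocal game).** A *game* consists of a finite question set $\mathcal Q$, an answer set $\mathbb F_2^L$ with $L\ge1$, a distribution on pairs of questions, and a table of accepted answers.

A *strategy* assigns to each $q\in\mathcal Q$ orthogonal projections $(P_{q,a})_a$ on a common space $\mathbb C^n$ that sum to the identity. It answers $(a,a')$ to $(q,q')$ with probability $\operatorname{tr}(P_{q,a}P_{q',a'})/n$. The *value* of the game is the supremum of the acceptance probability over all $n$ and all strategies.

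An ordered pair $u=(q,a)$, $v=(q',a')$ is a *conflict* if $q=q'$ and $a\neq a'$, or if $(q,q')$ has positive probability and $(a,a')$ is rejected.

We use the following part of [9,Theorem 1.1; formal version, Theorem 2.31]. Shorter answers are padded with ignored bits.

**Theorem 2.1 (Bowen, Chapman and Vidick).** *From a Turing machine one can compute a game with the following properties.*

1. *If the machine halts, there are signed permutation matrices $\sigma_{q,1},\dots,\sigma_{q,L}$, $q\in\mathcal Q$, of a common size, each squaring to the identity. Those belonging to one question, or to a pair of questions of positive probability, commute. The projections*
$$\Pi_{q,a}=\prod_{r=1}^L\tfrac12\big(\mathrm{Id}+(-1)^{a_r}\sigma_{q,r}\big)$$
*form a strategy that is accepted with probability one.*
2. *If the machine does not halt, the value is at most $1/2$.*

## 3 Results

### 3.1 A known type

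We first show that $V^\circ$ is what the receiver could achieve if she were told the type.

**Theorem 3.1.** *Every instance satisfies $V\le V^\circ$. With one type, $V=\beta(U)/|\mathcal X|$.*

*Proof.* Fix a questionnaire, a type with utility $U$, and a best response $y(z)$ that minimizes the number of correct legs. Fix also a leg $i$ and the other legs $z_{-i}$. Let $S$ be the set of locations $a$ with $y_i(a,z_{-i})=a$.

Take a cycle $a_1,\dots,a_k$ in $S$. At the history $(a_r,z_{-i})$, the sender weakly prefers his response to the response for $(a_{r+1},z_{-i})$. Summing over $r$ cancels the other legs and gives
$$\sum_rU(a_r,a_r)\ge\sum_rU(a_{r+1},a_r).$$
If equality held, every comparison would be a tie. Each response would then have no more correct legs than its competitor, and summing these inequalities would give $k\le0$. Thus $S$ is acyclic, and leg $i$ is correct with probability at most $\beta(U)/|\mathcal X|$.

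Conversely, let $S$ be acyclic. It remains so when the off-diagonal utilities are raised slightly. Shortest-path potentials therefore give prices $p$ on $S$ for which each $a\in S$ is the unique maximizer of $U(\cdot,a)-p(\cdot)$ over $S$. After a small perturbation of $p$, every $a\in\mathcal X$ has a unique maximizer $f(a)\in S$.

Let $n$ be a multiple of $|\mathcal X|$. List all rearrangements of a sequence made of $n/|\mathcal X|$ copies of $f(a)$ for each $a\in\mathcal X$. All entries have the same total price, so the sender maximizes utility minus price. Some entry differs from $(f(Z_i))_i$ in $O(\sqrt n)$ legs in expectation. Each departure from $f(Z_i)$ costs an amount between two positive constants, so the same bound holds for every best response. The accuracy therefore tends to $|S|/|\mathcal X|$. ∎

### 3.2 Two senders built from a game

Fix a game from Theorem 2.1. Let $\mathcal L=2^{-L}\mathbb Z\cap[-1,1]$. Let $\Theta$ be the set of arrays $(\theta_{q,a})$ with entries in $\mathcal L$ such that $\sum_a\theta_{q,a}=1$ for every $q$.

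A *port* is a triple $p=((u,v),d,\varepsilon)$, where $(u,v)$ is a conflict and $d,\varepsilon\in\{\pm1\}$. Let $m$ be the number of ports. In a sequence of $n$ legs, a *slot* is a pair $j=(i,p)$ of a leg and a port. There are $N=mn$ slots.

**Locations.** A location is a pair $z=(s,e)$ of *data* and a *label*:
$$s=(x,b,k,t)\in\{\pm1\}\times\{\pm1\}^m\times\{0,1\}^m\times\{0,1\},$$
$$e=(\theta,x',b',k',\mu)\in\mathcal E:=\Theta\times\{\pm1\}^m\times\{\pm1\}^m\times\{0,1\}^m\times\{1,2\}.$$
Vectors are indexed by ports, and $\mu$ is called the *mode*. In the intended questionnaire, primed symbols are copies of unprimed symbols from other slots. We use the derived quantities
$$\ell=x\theta,\qquad h=(x,\theta,x'),\qquad \varphi_p=b_p\,(x'_p)^{k'_p},\qquad \varphi'_p=b'_p\,x^{k_p}.$$

**Levels.** Put $M_0=|\mathcal L|^2+1$ and $M=mM_0/2$. Fix a bijection $\operatorname{ord}:\mathcal L^2\to\{1,\dots,M_0-1\}$. Give the $m/2$ pairs $((u,v),d)$ distinct offsets $o\in\{0,M_0,\dots,M-M_0\}$. Each port has two levels, both functions of $h$:
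$$c_p=o+\operatorname{ord}(\varepsilon\ell_u,\ \varepsilon d\,\ell_v),\qquad c'_p=o+\operatorname{ord}(\varepsilon\ell_u,\,-\varepsilon d\,\ell_v).$$

**Utilities.** Put $D=10(1+m+|\mathcal Q|2^L)$, and let $T\ge D$ be an integer parameter. Hats refer to the recovered location. The two types enjoy misreporting according to
$$G_1(\hat z,z)=[\hat z\ne z]+T^{M+1}[\hat h\ne h]+[\hat h=h]\sum_pT^{c'_p}[\hat b'_p\ne b'_p],$$
$$G_2(\hat z,z)=[\hat z\ne z]+\sum_p\Big(T^2[\hat k'_p\ne k'_p]+T[\hat\varphi'_p\ne\varphi'_p]\Big).$$
Each is the discrete metric plus a pseudometric. For $G_1$ this uses $mT^M\le T^{M+1}$. Hence
$$G_\lambda(\hat z,z)<G_\lambda(\hat z,z_0)+G_\lambda(z_0,z)\quad\text{whenever }z_0\notin\{\hat z,z\}.\tag{1}$$

The types also pay costs $C_\lambda(\hat z,s)$, which do not depend on the true label.

| Type | $\hat\mu$ | Cost $C_\lambda(\hat z,s)$ |
|---|---|---|
| 1 | 1 | $DT^{M+1}[\hat x\ne x]+D\sum_pT^{\hat c_p}[\hat b_p\ne b_p]+D[(\hat k,\hat t)\ne(k,t)]$ |
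| 1 | 2 | $T^{M+2}-2D[\hat t\ne t]$ |
| 2 | 1 | $D\sum_p\big(T^2[\hat k_p\ne k_p]+T[\hat\varphi_p\ne b_p]\big)-2D[\hat t\ne t]$ |
| 2 | 2 | $DT^2[(\hat x,\hat b,\hat k)\ne(x,b,k)]+D[\hat t\ne t]-3D$ |

Define
$$\widetilde G_\lambda(\hat z,(s,e))=G_\lambda(\hat z,(s,e))-\frac1{|\mathcal E|}\sum_{e_0\in\mathcal E}G_\lambda(\hat z,(s,e_0)),\qquad U_\lambda=\widetilde G_\lambda-C_\lambda.$$
Thus $\widetilde G_\lambda$ has mean zero over the true label. All utilities are $O(T^{M+2})$. Here and below, implied constants depend only on the game.

Let $K=|\Theta|2^m$. The discrete metric contributes a term in $[-1,1]$ to $\widetilde G_\lambda$. Apart from this term, $\widetilde G_1$ vanishes when $\hat x\ne x$, and when $\hat x=x$ it equals
$$T^{M+1}\Big(\frac1K-[\hat h=h]\Big)+\sum_pT^{\hat c'_p}\Big([\hat h=h][\hat b'_p\ne b'_p]-\frac1{2K}\Big).\tag{2}$$
Apart from the same term, $\widetilde G_2$ equals
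$$\sum_pT^2\Big([\hat k'_p\ne k'_p]-\frac12\Big)+\sum_pT\Big([\hat\varphi'_p\ne\varphi'_p]-\frac12\Big).\tag{3}$$

Fix a questionnaire, a type $\lambda$ and any best response $y(z)$. Given $i$ and $z_{-i}$, write $f(a)=y_i(a,z_{-i})$. Call leg $i$ *settled* at $(z_{-i},s)$ if $f(s,e_0)=(s,e_0)$ for some label $e_0$.

**Lemma 3.2.** *Let $\delta$ be the probability that a uniformly chosen leg is not settled.*

1. *At a settled leg, $f(s,e)$ does not depend on $e$. Hence the accuracy for type $\lambda$ is $(1-\delta)/|\mathcal E|$.*
2. *With probability at least $1-2\delta$, a leg is settled and is recovered in mode $\lambda$.*
3. *Suppose the list consists of all data sequences, with one fixed label of mode $\lambda$ at every leg. Then type $\lambda$ strictly prefers to report his data truthfully. Moreover, $V^\circ=1/|\mathcal E|$.*

*Proof.* Adding the optimality conditions at two histories that differ only in leg $i$ gives
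$$U_\lambda(f(a),a)+U_\lambda(f(a'),a')\ge U_\lambda(f(a'),a)+U_\lambda(f(a),a').\tag{4}$$
Let $a=(s,e)$ and $a'=(s,e_0)=f(a')$, with $e\neq e_0$. Everything except $G_\lambda$ cancels in (4), leaving
$$G_\lambda(f(a),a)\ge G_\lambda(f(a),a')+G_\lambda(a',a).$$
By (1), $f(a)=a'$. This proves part 1.

Next let $s^0,s^1$ differ only in $t$, and suppose the leg is settled at both, with outcomes $a^0,a^1$. Apply (4) to $(s^0,e)$ and $(s^1,e)$, and average over $e$. This gives
$$\big(C_\lambda(a^0,s^1)-C_\lambda(a^0,s^0)\big)+\big(C_\lambda(a^1,s^0)-C_\lambda(a^1,s^1)\big)\ge0.$$
Each bracket is $D$ if its outcome has mode $\lambda$, and $-2D$ otherwise. So both outcomes have mode $\lambda$, which proves part 2.

For part 3, a wrong $\hat x$ costs type 1 more than the range of $\widetilde G_1$. Once $\hat x=x$, any other error costs him at least $D$ and gains at most 2. For type 2, a wrong $(\hat x,\hat b,\hat k)$ costs $DT^2$ and gains at most $mT+2$. A wrong $\hat t$ costs $D$ and gains at most 2. Each type alone therefore permits accuracy $1/|\mathcal E|$, which is optimal by part 1. Theorem 3.1 now gives $V^\circ=1/|\mathcal E|$. ∎

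When the machine halts, a single list asymptotically attains this accuracy for both types.

**Proposition 3.3.** *Suppose the machine halts and $T\ge D$. For an unbounded set of lengths $n$ there is a list $\mathcal I_1$ of mode-1 sequences, one for each data sequence, such that with probability tending to one*
$$\max_{y\in \mathcal I_1}\sum_iU_\lambda(y_i,Z_i)\le(2D+2)n,\qquad\lambda=1,2.\tag{5}$$
*Moreover, $V=1/|\mathcal E|$.*

*Proof.* Take the strategy of Theorem 2.1. We first show that for each conflict $u=(q,a)$, $v=(q',a')$ there is a signed permutation matrix $\tau$ with
$$\tau\Pi_u=\Pi_u,\qquad\tau\Pi_v=-\Pi_v.\tag{6}$$
Write $\sigma_q^\alpha=\prod_r\sigma_{q,r}^{\alpha_r}$. The strategy never produces a conflict, so
$$0=\Pi_u\Pi_v=4^{-L}\sum_{\alpha,\alpha'\in\mathbb F_2^L}(-1)^{\alpha\cdot a+\alpha'\cdot a'}\sigma_q^\alpha\sigma_{q'}^{\alpha'}.$$
Consider an orbit of coordinates under these commuting matrices. The identity summand contributes $+1$ to each diagonal entry, so some summand has a diagonal entry $-1$ on this orbit. By commutativity, that summand is $-\mathrm{Id}$ on the span of the orbit. On this span put
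$$\tau=(-1)^{\alpha\cdot a}\sigma_q^\alpha=-(-1)^{\alpha'\cdot a'}\sigma_{q'}^{\alpha'}.$$
Doing this for every orbit proves (6).

Now take a direct sum of many copies of all these matrices, of total size $n$. For $x\in\{\pm1\}^n$ set $\ell_u=\Pi_ux$. Its entries lie in $\mathcal L$, and $\sum_a\ell_{q,a}=x$. This defines $\theta$ at each leg.

Write $(\tau w)_i=\varepsilon_iw_{\rho(i)}$, and define a permutation of the slots by
$$\pi\big(i,((u,v),d,\varepsilon)\big)=\big(\rho(i),((u,v),d,\varepsilon\varepsilon_i)\big),$$
using the matrix $\tau$ of the conflict $(u,v)$. By (6), $c'_j=c_{\pi(j)}$ for every $x$.

For each data sequence $s$, complete a mode-1 sequence $y(s)$ by setting, for $j=(i,p)$,
$$b'_j=b_{\pi(j)},\qquad k'_{\pi(j)}=k_j,\qquad x'_{\pi(j)}=x_i.$$
Then $\varphi'_j=\varphi_{\pi(j)}$. Let $\mathcal I_1$ be the set of these sequences.

*Type 1.* We claim that $y(s)$ is his unique best choice in $\mathcal I_1$. Starting from $y(\hat s)$, first correct $\hat b,\hat k,\hat t$.

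- Correcting $\hat b_j$ saves $DT^{\hat c_j}$ and loses at most $T^{\hat c_j}+4$, because its copy has the same level.
- Correcting $(\hat k_i,\hat t_i)$ saves $D$ and loses at most $2(m+1)$.

Then correct $\hat x$. Each correction saves $DT^{M+1}$ and alters at most $D/10$ legs, losing at most $4T^{M+1}$ on each. This proves the claim. His resulting utility is a sum of independent, identically distributed block terms with mean zero, which gives (5).

*Type 2.* Use $\hat k'_{\pi(j)}=\hat k_j$ and $\hat\varphi'_j=\hat\varphi_{\pi(j)}$ in (3). The cost covers any gain from $\hat k_j\neq k_j$ or $\hat\varphi_{\pi(j)}\ne b_{\pi(j)}$. So every entry of $\mathcal I_1$ gives him at most
$$(2D+1)n+\sum_jT^2\Big([k_j\ne k'_{\pi(j)}]-\frac12\Big)+\sum_jT\Big([b_{\pi(j)}\ne\varphi'_j]-\frac12\Big).$$
Here all symbols refer to his true history. Both sums have mean zero, and the law of large numbers gives (5).

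Finally, let $\mathcal I_2$ be the list of Lemma 3.2(3) for mode 2, and offer $\mathcal I_1\cup \mathcal I_2$. Type 1 avoids $\mathcal I_2$ because of the cost $T^{M+2}$. Type 2 obtains $3Dn+o(n)$ from $\mathcal I_2$, so he chooses from it with probability tending to one. Both then report their data truthfully, with labels independent of the true labels. Both accuracies tend to $1/|\mathcal E|$. ∎

### 3.3 Recovering a strategy from a questionnaire

We now turn to arbitrary lists. The next lemma says that a sender can exploit any uncertainty left in the recovered symbols.

**Lemma 3.4.** *Let $W$ be a finite random variable. Let $A$ be a random vector of $O(n)$ symbols from a fixed alphabet of size $K_0\ge2$, and let $J$ be a set of its coordinates determined by $W$. One can adjoin a uniform vector $A^*$, independent of $W$, such that*
$$\delta_j:=\frac1{K_0}-\Pr(A_j^*=A_j\mid W)\ge0\quad\text{for all }j,$$
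*and such that $\mathbb E\sum_{j\in J}\delta_j=o(n)$ implies $H(A_J\mid W)=o(n)$.*

*Proof.* Generate the coordinates in order, with those in $J$ first. Given $W$ and the earlier coordinates of $A$, let $a,a'$ be the two most likely values of $A_j$, with probabilities $\alpha\ge\alpha'$.

Start from the product of the conditional law of $A_j$ and the uniform law. Remove mass $\alpha'/K_0$ from each of $(a,a)$ and $(a',a')$, and add it to each of $(a,a')$ and $(a',a)$. Draw $(A_j,A^*_j)$ from the result.

Both marginals are preserved, and $\delta_j=2\,\mathbb E(\alpha'\mid W)/K_0$. The guess $A_j=a$ is wrong with probability at most $(K_0-1)\alpha'$. The chain rule, Fano's inequality and concavity finish the proof. ∎

Call a random sequence $Y\in\mathcal X^n$ *admissible* if all its modes are 1, its data sequence is uniform, and
$$\mathbb E\sum_iU_\lambda(Y_i,Z_i^*)\le4Dn,\qquad\lambda=1,2,\tag{7}$$
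for every coupling of $Y$ with a uniform history $Z^*$.

**Proposition 3.5.** *If admissible sequences exist along parameters with $T\to\infty$ and $n\to\infty$, then the game has value 1.*

*Proof.* All limits are taken along these parameters. The symbols $x,b,k,h,\dots$ now denote the corresponding vectors of $Y$, and starred symbols refer to $Z^*$. For $1\le c\le M$ put
$$J_c=\{j:c_j\ge c\},\qquad J'_c=\{j:c'_j\ge c\}.$$
These sets of slots are functions of $h$.

*Step 1: four dependencies.* We show that
$$H(h\mid x),\qquad H(b'_{J'_c}\mid h,b_{J_c}),\qquad H(k'\mid k),\qquad H(\varphi'\mid k,\varphi)\tag{8}$$
are all $o(n)$.

In each coupling below, one component of $Z^*$ is the vector $A^*$ of Lemma 3.4. The rest of $Y$ is drawn from its law given $(W,A)$. The data of $Z^*$ are generated from $W$ and fresh randomness. Components not mentioned are uniform and independent of everything else. Thus $Z^*$ is uniform.

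(a) Take $W=x$, $A=(\theta,x')$ and $x^*=x$. By (2), the expected utility of type 1 is at least $T^{M+1}\,\mathbb E\sum_i\delta_i-O(T^Mn)$. Inequality (7) and Lemma 3.4 give the first bound.

(b) Take $W=(h,b_{J_c})$, $A=b'$ and $J=J'_c$. Draw the data of $Z^*$ from the law of the data of $Y$ given $W$. Then $x^*=x$ and $b^*=b$ on $J_c$, so the cost to type 1 is $O(T^{c-1}n)$. The first term of (2) has mean zero. The second contributes
$$\frac1K\,\mathbb E\sum_jT^{c'_j}\delta_j\ge\frac{T^c}K\,\mathbb E\sum_{j\in J'_c}\delta_j.$$
This gives the second bound.

(c) Take $W=k$, $A=k'$ and $k^*=k$. By (3), type 2 obtains at least $T^2\,\mathbb E\sum_j\delta_j-O(Tn)$. This gives the third bound.

(d) Given $x'$ and $k'$, the vectors $\varphi$ and $b$ determine each other. Hence (a) and (c) give
$$H(\varphi\mid x,k)\ge H(b\mid x,k)-H(x',k'\mid x,k)=N-o(n).\tag{9}$$
Conditionally on $k$, couple the bits of $\varphi$ successively and maximally with fair bits, as in [14]. By Pinsker's inequality, this produces a uniform $b^*$, independent of $k$, that differs from $\varphi$ in $o(n)$ slots in expectation.

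Take $W=(k,\varphi)$, $k^*=k$ and $A=\varphi'$, and choose $b'^*$ so that $\varphi'^*=A^*$. The first sum in (3) has mean zero. Type 2 therefore obtains at least $T\,\mathbb E\sum_j\delta_j-o(Tn)$, which gives the last bound.

*Step 2: the copies have full entropy.* The first two bounds in (8), with $c=1$, give $H(b'\mid x,b)=o(n)$. Together with (9) and the remaining bounds, this yields
$$I(k;x,b')=o(n),\qquad I(h;k,\varphi,\varphi')=o(n).\tag{10}$$

In this step, subscripts refer to whole legs. Put $F_i=(x_{<i},b'_{<i},k_{<i})$, which is a function of $(x_{<i},\varphi',k)$. The chain rule and (10) give
$$\sum_iI(k_i;F_i,x_i,b'_i)=o(n),\qquad\sum_iI(x_i;F_i,\varphi'_i,k_i)=o(n).$$
By Pinsker's inequality, the following hold for all but $o(n)$ legs, up to $o(1)$ in total variation:

- $k_i$ is uniform and independent of $(F_i,x_i,b'_i)$;
- $x_i$ is uniform and independent of $(F_i,\varphi'_i,k_i)$.

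Condition on $k_i=\kappa$ and flip $x_i$ while keeping $\varphi'_i$ fixed. It follows that the law of $(F_i,x_i,b'_i)$ is invariant, up to $o(1)$, under each map
$$(x_i,b'_i)\mapsto\big(-x_i,\ ((-1)^{\kappa_p}b'_{i,p})_p\big),\qquad\kappa\in\{0,1\}^m.$$
These maps generate all sign changes of $(x_i,b'_i)$. This pair is therefore nearly uniform given $F_i$, and $H(x,b')\ge n+N-o(n)$. Using (10) again,
$$H(k,\varphi')\ge N+H(b'\mid x,k)\ge2N-o(n).\tag{11}$$

Given $(h,k,k')$, the vectors $\varphi$ and $b$ determine each other slot by slot, as do $\varphi'$ and $b'$. So (8) also gives
$$H(\varphi'_{J'_c}\mid h,k,\varphi_{J_c})=o(n).\tag{12}$$

*Step 3: an inequality for all pairs.* Let $R=(k,\varphi,\varphi')$, and let $Q$ be its law. Call values of $h$ and $R$ *adjacent* if
$$\Pr(R\mid h)\le2^{\epsilon n}Q(R),\qquad\Pr(k,\varphi')\le2^{\epsilon n-2N},$$
$$\Pr(\varphi'_{J'_c}\mid h,k,\varphi_{J_c})\ge2^{-\epsilon n}\quad\text{for every }c.$$
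The expected positive part of a log-likelihood ratio exceeds the relative entropy by at most one bit. So by (10)–(12) and Markov's inequality, we can choose $\epsilon\to0$, with $\epsilon\ge1/n$, such that adjacency has probability $1-o(1)$.

Let $\Gamma(h)$ be the neighbourhood of $h$. At least half of the vectors $x$ then extend to a value $h(x)$ whose conditional probability of adjacency is at least $1/2$. Fix one such value for each of these $x$. It satisfies $Q(\Gamma(h(x)))\ge2^{-\epsilon n-1}$.

For two such values $h,\tilde h$ and two levels $c,\tilde c$, put
$$J=J_c(h)\cup J_{\tilde c}(\tilde h),\qquad J'=J'_c(h)\cup J'_{\tilde c}(\tilde h).$$
In $\Gamma(h)\cap\Gamma(\tilde h)$, each value of $(k,\varphi_J)$ allows at most $2^{2\epsilon n}$ values of $\varphi'_{J'}$. So at most $2^{2N+|J|-|J'|+2\epsilon n}$ pairs $(k,\varphi')$ occur there, and
$$Q\big(\Gamma(h)\cap\Gamma(\tilde h)\big)\le2^{|J|-|J'|+3\epsilon n}.\tag{13}$$
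Call the pair $(h,\tilde h)$ *bad* if $|J'|>|J|+(3\epsilon+\sqrt\epsilon)n$ for some $c,\tilde c$.

Draw $r=\lceil2/\sqrt\epsilon\rceil$ independent samples from $Q$, and keep those $x$ for which $h(x)$ is adjacent to all of them. The expected number kept is at least $2^{n-1-r(\epsilon n+1)}=2^{n-o(n)}$. By (13), the expected number of bad pairs kept is at most $4^n2^{-r\sqrt\epsilon n}\le1$.

Delete one member of each bad pair. For some choice of samples this leaves a set $\mathcal A\subseteq\{\pm1\}^n$ of size $2^{n-o(n)}$ on which
$$|J'|\le|J|+o(n)\tag{14}$$
holds uniformly over all pairs and all levels.

*Step 4: orthogonality.* Fix $x,\tilde x\in\mathcal A$, with associated vectors $\ell,\tilde\ell$, and fix a conflict $(u,v)$. For $d=\pm1$, let $\nu_d$ be the empirical distribution, over the $2n$ pairs $(i,\varepsilon)$, of
$$\big((\varepsilon\ell_{u,i},\,\varepsilon d\,\ell_{v,i}),\ (\varepsilon\tilde\ell_{u,i},\,\varepsilon d\,\tilde\ell_{v,i})\big).$$

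Apply (14) with $c,\tilde c\in\{o+1,\dots,o+M_0\}$, where $o$ is the offset of $((u,v),d)$. Slots with larger offsets lie in both $J$ and $J'$. Slots with smaller offsets lie in neither. Thus, in the order given by $\operatorname{ord}$, the joint distribution function of $\nu_{-d}$ is at least that of $\nu_d$, up to $o(1)$.

This holds for both values of $d$, so $\nu_1-\nu_{-1}\to0$. Integrating the product of the first and last entries gives
$$\langle\ell_u(x),\ell_v(\tilde x)\rangle=o(n)\quad\text{uniformly in }x,\tilde x\in\mathcal A.\tag{15}$$

*Step 5: linear parts.* Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\bar x(g)$ be a point of $\mathcal A$ nearest to $\operatorname{sign}(g)$. Since $|\mathcal A|=2^{n-o(n)}$, McDiarmid's inequality gives $\mathbb E\|\bar x(g)-\operatorname{sign}(g)\|^2=o(n)$. Put
$$f_u(g)=\ell_u(\bar x(g)),\qquad\gamma=\mathbb E|g_1|,\qquad B_u=\gamma^{-1}\,\mathbb E[f_u(g)g^{\mathsf T}].$$
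We have $\sum_af_{q,a}=\bar x$, so Bessel's inequality gives
$$\|B_u\|_F^2=O(n),\qquad\Big\|\sum_aB_{q,a}-\mathrm{Id}\Big\|_F^2=o(n).\tag{16}$$

Let $(u,v)$ be a conflict, $O$ an orthogonal matrix, and $g'$ an independent copy of $g$. For $0\le\eta\le1$, the Hermite expansion reads
$$\mathbb E\big\langle f_u(g),\,f_v\big(O(\eta g+\sqrt{1-\eta^2}\,g')\big)\big\rangle=\sum_{r\ge0}\alpha_r\eta^r.$$
Here $\sum_r|\alpha_r|\le n$ and $\alpha_1=\gamma^2\operatorname{tr}(B_u^{\mathsf T}B_vO)$.

By (15), the left side is $o(n)$ uniformly in $\eta$ and $O$. Subtracting its value at $\eta=0$ gives $|\alpha_1|\le o(n)/\eta+\eta n$. Let $\eta\to0$ slowly and maximize over $O$. We obtain
$$\text{the sum of the singular values of }B_u^{\mathsf T}B_v\text{ is }o(n).\tag{17}$$

*Step 6: rounding.* Call a sequence of matrices *tight* if the fraction of its singular values above $r$ tends to zero as $r\to\infty$, uniformly along the sequence. Call it *negligible* if, for each $r>0$, this fraction tends to zero along the sequence.

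The singular value inequalities $s_{i+j-1}(X+X')\le s_i(X)+s_j(X')$ and $s_{i+j-1}(XX')\le s_i(X)s_j(X')$ show that the tight sequences form an algebra in which the negligible ones form an ideal. Write $\sim$ for equality modulo this ideal.

By (16) and (17), the $B_u$ are tight, and for $u=(q,a)$,
$$B_u^{\mathsf T}\sim B_u^{\mathsf T}\sum_{a'}B_{q,a'}\sim B_u^{\mathsf T}B_u.$$
The last matrix is symmetric. So, modulo the ideal, the matrices $(B_{q,a})_a$ are symmetric, mutually orthogonal idempotents that sum to the identity.

Number the answers by distinct integers, and let $X_q$ be the symmetric part of $\sum_aaB_{q,a}$. Then $f(X_q)\sim\sum_af(a)B_{q,a}$ for every polynomial $f$. Taking $f(t)=\prod_a(t-a)$ shows that all but $o(n)$ eigenvalues of $X_q$ are within $o(1)$ of an answer.

Assign each eigenvalue to a nearest answer, and let $P_{q,a}$ be the resulting spectral projections. They form a strategy. Taking Lagrange interpolation polynomials for $f$ gives $P_{q,a}\sim B_{q,a}$.

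For each conflict, $P_uP_v$ is therefore negligible and has norm at most 1. Hence $\operatorname{tr}(P_uP_v)=\|P_uP_v\|_F^2=o(n)$, and the acceptance probability tends to 1. ∎

### 3.4 An unknown type

We can now settle the case of two types.

**Theorem 3.6.** *Fix any rational prior with full support on two types. No algorithm, given a finite set $\mathcal X$, two integer utility tables and a rational $\epsilon>0$, always returns a number within $\epsilon$ of $V$. It is also undecidable, for such instances, whether $V=V^\circ$.*

*Proof.* Given a Turing machine, consider the instances of Section 3.2. Multiplying their utilities by $|\mathcal E|$ makes them integers without changing $V$. By Lemma 3.2, $V^\circ=1/|\mathcal E|$. If the machine halts, Proposition 3.3 gives $V=V^\circ$ for every $T\ge D$.

Conversely, suppose $V=V^\circ$ for arbitrarily large $T$. By Lemma 3.2(1), for each such $T$ there are $n\ge T$, a questionnaire and best responses for which both types have $\delta\le T^{-M-3}$.

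At a settled leg, $\widetilde G_\lambda$ has conditional mean zero given the other legs and the data. If the leg is recovered in mode $\lambda$, its cost is $0$ for type 1 and $-3D$ for type 2. By Lemma 3.2(2), all other legs together contribute $O(n/T)$ in expectation. So the optimal expected utility of each type is at most $3Dn+O(n/T)$.

Let $Y$ be the alternative chosen by type 1. It is on the list, so under any coupling with a uniform history it gives either type at most this much. Replace its data by the true data of type 1, and set all its modes to 1. This alters an expected $O(T^{-M-3}n)$ legs and changes expected utilities by $O(n/T)$. For large $T$ the result is admissible. By Proposition 3.5 the game has value 1, so the machine halts.

Thus the machine fails to halt exactly when $V<V^\circ$ for some $T\ge D$. Either algorithm in the statement would let us find such a $T$, by searching over all $T$ and all precisions. The non-halting machines would then be recursively enumerable, which is false. ∎

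**Corollary 3.7.** *For two-type instances, no algorithm produces a sequence of upper bounds converging to $V$. No algorithm, given an instance and $\epsilon>0$, produces a length $n$ with $V_n\ge V-\epsilon$.*

*Proof.* The numbers $V_n$ are computable lower bounds converging to $V$. Either algorithm would therefore approximate $V$. ∎

*Remark.* The reduction does not depend on pessimistic tie-breaking. Lemma 3.2 covers every best response, and the responses in Proposition 3.3 are unique with probability tending to one. The alphabet does depend on the machine, and we make no claim for a fixed alphabet or for randomized decoding. □

### 3.5 Screening with prices

We finally let the receiver charge money. She sells $n$ products, each available in a finite set $\mathcal Y$ of versions that includes the null version $\varnothing$. A buyer of type $\lambda$ values a bundle $y\in\mathcal Y^n$ at $\sum_iv_\lambda(y_i,Z_i)$. Here $Z$ is uniform as before, the $v_\lambda$ are nonnegative and rational, and $v_\lambda(\varnothing,\cdot)=0$.

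The seller posts nonnegative prices for a set of bundles, and the null bundle is free. The buyer takes one bundle that maximizes value minus price, with ties resolved against the seller. Let $\operatorname{Rev}$ be the limit of the optimal expected revenue per product. It exists by superadditivity.

For a distribution $\nu$ on $\mathcal Y$, let $w_\lambda(\nu)$ be the largest expectation of $v_\lambda$ over couplings of $\nu$ with the uniform law on $\mathcal X$. These functions are piecewise linear. The convex hull $\mathcal W$ of the points $(w_1(\nu),w_2(\nu))$ is therefore a computable rational polygon.

**Theorem 3.8.** *For two buyer types, $\operatorname{Rev}$ is the maximum of $\sum_\lambda\mathbb P_\Lambda(\lambda)r_\lambda$ over $f^1,f^2\in\mathcal W$ and $r_1,r_2\ge0$, subject to*
$$f^\lambda_\lambda-r_\lambda\ge\max\{0,\ f^{3-\lambda}_\lambda-r_{3-\lambda}\},\qquad\lambda=1,2.\tag{18}$$

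*Proof.* For a nonempty $C\subseteq\mathcal Y^n$, let $F_\lambda(C)=\frac1n\mathbb E\max_{y\in C}\sum_iv_\lambda(y_i,Z_i)$. We first show that, for $\alpha_1,\alpha_2\ge0$,
$$\alpha_1F_1(C)-\alpha_2F_2(C)\le\max_\nu\big(\alpha_1w_1(\nu)-\alpha_2w_2(\nu)\big).\tag{19}$$
Replace the valuation $\alpha_2v_2$ by $\alpha_1v_1$ one product at a time. Given the draws for the other products, the expected maximum changes at step $i$ by
$$\mathbb E\max_a\big(\alpha_1v_1(a,Z_i)+p(a)\big)-\mathbb E\max_a\big(\alpha_2v_2(a,Z_i)+p(a)\big).$$
Here $a$ ranges over the versions occurring at position $i$ in $C$. The number $p(a)$ is the best total from the other products among bundles with $y_i=a$.

Let $\nu$ be the law of a maximizer in the first term. That term is at most $\alpha_1w_1(\nu)+\mathbb E_\nu p$, and the second is at least $\alpha_2w_2(\nu)+\mathbb E_\nu p$. Summing over $i$ proves (19). By separation, some $f\in\mathcal W$ has $f_1\ge F_1(C)$ and $f_2\le F_2(C)$. The same holds with the types exchanged.

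Given a price list, discard bundles priced above $n\max v_\lambda$. Group the rest by their price per product, rounded down to a multiple $r(C)$ of $\epsilon$. The number of groups $C$ is bounded independently of $n$. By McDiarmid's inequality, with probability tending to one, type $\lambda$ buys from a group that maximizes $F_\lambda(C)-r(C)$ to within $3\epsilon$.

Choose the most expensive such group for each type, and replace its pair of values by a point of $\mathcal W$ as above. Then (18) holds to within $3\epsilon$, and revenue per product is at most the objective plus $\epsilon+o(1)$. Compactness gives the upper bound.

Conversely, realize each $f^\lambda$ by dividing the products into blocks and offering all bundles with a prescribed composition in each block. The best values per product converge in probability to $f^\lambda$. Charge $(1-\epsilon)r_\lambda n$ for these bundles. By (18), if type $\lambda$ takes an option with undiscounted price $r$ per product, then $\epsilon(r_\lambda-r)\le o(1)$ with probability tending to one. This includes the null bundle, with $r=0$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

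No such computable formula exists once a third type is added.

**Theorem 3.9.** *For three equally likely buyer types, no algorithm, given $\mathcal X$, $\mathcal Y$, the value tables and a rational $\epsilon>0$, always approximates $\operatorname{Rev}$ to within $\epsilon$.*

*Proof.* Use the construction of Section 3.2. The versions are the mode-1 locations, two further versions $*_1,*_2$, and $\varnothing$. Choose an integer $\bar v>3D+\max|U_\lambda|$. For types $0,1,2$ set
$$v_0(\hat z,z)=\bar v\,[\hat s=s],$$
$$v_\lambda(\hat z,z)=\bar v-3D+U_\lambda(\hat z,z),\qquad v_\lambda(*_\lambda,z)=3\bar v\qquad(\lambda=1,2).$$
All other values are zero. The largest values of the three types are $\bar v,3\bar v,3\bar v$, so $\operatorname{Rev}\le7\bar v/3$.

Suppose the machine halts. Price each bundle in $\mathcal I_1$ at $(\bar v-\epsilon)n$, and price each constant bundle $(*_\lambda,\dots,*_\lambda)$ at $(3\bar v-\epsilon)n$. Type 0 buys from $\mathcal I_1$. By (5), each other type buys his own constant bundle with probability tending to one. Hence $\operatorname{Rev}=7\bar v/3$ for every $T\ge D$.

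Suppose conversely that equality holds for arbitrarily large $T$. For each such $T$, take $n\ge T$ and a price list whose revenue per product is within $\delta$ of $7\bar v/3$. Revenue is value minus the buyer's utility, and that utility is nonnegative. So each type has expected utility at most $3\delta n$. Also, the bundle $Y$ of type 0 carries his true data at all but an expected $3\delta n/\bar v$ products.

The price of $Y$ is at most $\bar vn$, and types 1 and 2 could buy it. Correct its exceptional positions to mode-1 locations with the true data. Under every coupling with a uniform $Z^*$, the corrected sequence satisfies
$$\mathbb E\sum_iU_\lambda(Y_i,Z_i^*)\le3Dn+O(\delta n).$$
It is admissible for small $\delta$, so the machine halts by Proposition 3.5. The search argument of Theorem 3.6 completes the proof. ∎
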